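\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\DSOS}{\mathcal{D}\text{-}\mathcal{SOS}}
\newcommand{\DCSOS}{\mathcal{DC}\text{-}\mathcal{SOS}}

\title{On a Closed-Form Difference-of-Convex-SOS\\ Decomposition for Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof of the theorem of Niu, Le Thi and Pham that every real polynomial $p$ is a difference of two convex sums of squares (DC-SOS), with components of the least possible degree $2k$, where $k=\lceil \deg(p)/2\rceil$. First, we show that for nonconstant $p$ one may take
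\[
p=\bigl(p+\rho(1+\|x\|^2)^k\bigr)-\rho(1+\|x\|^2)^k,
\]
where $\rho$ is $2k$ times the sum of the absolute values of the coefficients of $p$. The verification consists of completing one square and differentiating twice along a line. It uses no geometry of cones, no SOS-convexity and no representation by powers of linear forms. Second, we show that the same formula solves exactly the semidefinite program proposed for computing such decompositions.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article concerns the representation of a polynomial as a difference of sums of squares (D-SOS) and as a difference of convex sums of squares (DC-SOS). We write $\R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$, $n\ge1$, and $\R_d[x]$ for those of degree at most $d$. Monomials have coefficient $1$, and all constants, including $0$, have degree $0$. The Euclidean norm is $\|\cdot\|$, and for $p=\sum_\alpha c_\alpha x^\alpha$ we put $\|p\|_1=\sum_\alpha|c_\alpha|$.

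The question comes from difference-of-convex (DC) programming. To minimize a polynomial $p$ over a closed convex set $\mathcal D$ by the DC algorithm \cite{PhamLeThi}, one first has to put the problem in the form
\begin{equation}
\min\{g(x)-h(x):x\in\mathcal D\},\tag{DC}
\end{equation}
with $g$ and $h$ convex. The main theorem of Y.S. Niu, H.A. Le Thi and D.T. Pham \cite[Theorem 2.11]{NLP} says that $g$ and $h$ can be chosen to be sums of squares, convex on all of $\R^n$, of degree at most $2\lceil\deg(p)/2\rceil$, and that this degree cannot be lowered.

The known proofs are of two kinds. The first kind shows that a cone of convex polynomials has an interior point. After S. Wang et al.\ \cite{WSU} had established polynomial DC decompositions, A.A. Ahmadi and G. Hall \cite{AH} constructed an interior point of the SOS-convex cone by an induction on the number of variables. The proof in \cite{NLP} combines this with the theorem of J.W. Helton and J. Nie \cite{HN} that nonnegative SOS-convex polynomials are sums of squares. Later, A.A. Ahmadi et al.\ \cite[Lemma 2]{ACZ} found the simpler interior point $\|x\|^2+\|x\|^{2k}$, using Schur complements and an induction on the degree.

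The second kind rewrites $p$ as a signed sum of powers. A.F. Biosca \cite{Biosca} obtained DC decompositions from the classical fact that powers of linear forms span the forms of a given degree. A construction in \cite[Section 4.3]{NLP} uses powers of quadratics and an inclusion--exclusion identity. H. Zhang and Y.S. Niu \cite{ZN} obtained minimal degree DC-SOS decompositions from a linear system whose nonsingularity is proved in \cite{NZ}. Recently, P. Fatemi et al.\ \cite{FMYS} decomposed monomials by polarization, which gives the shortest earlier construction that we know. They also showed that exponentially many powers of linear forms can be necessary.

Our approach leaves $p$ as it is, and adds and subtracts a single power of $1+\|x\|^2$. Its ingredients are familiar. The projective DC decomposition \cite{PhamLeThi,PhamNiu} adds and subtracts a multiple of $\|x\|^2$ on a compact set. H. Lu et al.\ \cite[Section 2.1]{LFN} dominate a Hessian of polynomial growth by the Hessian of a sum of powers of the norm; see \cite{BSTV} for nonconvex functions. Powers of $1+\|x\|^2$ serve as perturbations in sums-of-squares certificates \cite{MLM,BKTZ}, and absorbing a cross term into two squares is the mechanism of diagonal dominance \cite{AM}. The closest earlier statement is the lemma of \cite{ACZ} quoted above. What we add is the observation that one inequality, used with the exponents $k$ and $k-1$, gives both the sum of squares and the convexity, with an explicit constant independent of $n$. To our knowledge, the resulting formula has not been stated before.

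The contributions are: (i) a self-contained proof of the whole of \cite[Theorem 2.11]{NLP} from this formula, in Section~\ref{sec:dec}; (ii) an exact solution of the semidefinite program (SDP) of \cite[Theorem 2.12]{NLP}, in Section~\ref{sec:tech}, where we also compare the proofs.

\section{Polynomial decompositions based on a single power}\label{sec:dec}

In this section, we construct two convex sums of squares and deduce the main theorem. Throughout,
\[
q(x)=1+x_1^2+\dots+x_n^2.
\]

\subsection{An explicit pair of CSOS polynomials}

\begin{definition}[CSOS, D-SOS and DC-SOS polynomials, see \cite{NLP}]
A polynomial is \emph{SOS} if it is a finite sum of squares of polynomials, and \emph{CSOS} if in addition it is convex on $\R^n$. When $p=s_1-s_2$ with $s_1,s_2$ SOS (resp.\ CSOS), we call $s_1,s_2$ \emph{D-SOS} (resp.\ \emph{DC-SOS}) \emph{components} of $p$. The polynomials that have such components form the set $\DSOS_n$ (resp.\ $\DCSOS_n$).
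\end{definition}

\begin{proposition}\label{prop:main}
Let $k\ge1$, $p\in\R_{2k}[x]$ and $\rho=2k\|p\|_1$. Then both of the polynomials
\begin{equation}\label{eq:formula}
s_1=\rho q^k+p\qquad\text{and}\qquad s_2=\rho q^k
\end{equation}
are CSOS.
\end{proposition}

\begin{proof}
$\rhd$ \emph{Squares.} Let $j\ge0$. Multiplying out $q^j$ gives a sum of squares of monomials, in which $u^2$ occurs for every monomial $u$ of degree at most $j$. Hence $q^j$ and $q^j-u^2$ are SOS. A monomial $m$ of degree at most $2j$ is a product $uv$ of two such monomials, so
\begin{equation}\label{eq:square}
2(q^j\pm m)=(u\pm v)^2+(q^j-u^2)+(q^j-v^2)\quad\text{is SOS}.
\end{equation}
In particular, $|m|\le q^j$ on $\R^n$.

$\rhd$ \emph{Convexity.} Let $m$ be a monomial of degree at most $2k$, and let primes denote derivatives along a line $t\mapsto x+ty$ with $\|y\|=1$. Since $q''=2$,
\[
(q^k)''=2kq^{k-1}+k(k-1)q^{k-2}(q')^2\ \ge\ 2kq^{k-1}.
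\]
By the product rule, $m''$ is a sum of fewer than $4k^2$ terms, each of the form $y_iy_l$ times a monomial of degree at most $2k-2$. As $|y_iy_l|\le1$, the first step with $j=k-1$ gives
\[
|m''|\ \le\ 4k^2q^{k-1}\ \le\ (2kq^k)''.
\]

Thus $q^k$ and $2kq^k\pm m$ are convex, and they are SOS by the first step with $j=k$. Writing $p=\sum_\alpha c_\alpha x^\alpha$, we conclude that $s_2$ and
\begin{equation}\label{eq:sum}
s_1=\sum_{c_\alpha\ne0}|c_\alpha|\,\bigl(2kq^k+\operatorname{sign}(c_\alpha)\,x^\alpha\bigr)
\end{equation}
are CSOS.
\end{proof}

Note that, as a consequence, $q^k+p$ is CSOS for every $p\in\R_{2k}[x]$ with $\|p\|_1\le1/(2k)$. The full-dimensionality of the CSOS cone in $\R_{2k}[x]$, which is the starting point in \cite{NLP}, is therefore a by-product here.

\subsection{Representability by D-SOS and DC-SOS polynomials}

\begin{theorem}[{\cite[Theorem 2.11]{NLP}}]\label{thm:main}
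For every $n\ge1$, the following hold.
\begin{itemize}
\item[(i)] $\R[x]=\DSOS_n=\DCSOS_n$.
\item[(ii)] All D-SOS (resp.\ DC-SOS) components $s_1,s_2$ of a polynomial $p$ satisfy
\[
\max\{\deg(s_1),\deg(s_2)\}\ge2\lceil\deg(p)/2\rceil.
\]
\item[(iii)] Every polynomial $p$ has D-SOS (resp.\ DC-SOS) components for which equality holds in \textup{(ii)}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p\in\R[x]$ and $k=\lceil\deg(p)/2\rceil$. Recall that DC-SOS components are also D-SOS components.

(i) If $p$ is constant, take $s_1=\max\{p,0\}$ and $s_2=\max\{-p,0\}$. Otherwise take \eqref{eq:formula}.

(ii) The maximum is at least $\deg(p)$ because $p=s_1-s_2$. It is even because the top-degree parts of real squares cannot cancel in a sum.

(iii) The components chosen in (i) have degree at most $2k$, so (ii) forces equality.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

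\section{Closed-form DC-SOS decomposition technique}\label{sec:tech}

In this section, we describe the cost of \eqref{eq:formula}, relate it to the SDP of \cite{NLP}, and compare it with the earlier constructions.

\subsection{Closed-form DC-SOS decomposition}

The construction amounts to computing one number.

\begin{center}
\begin{tabular}{p{0.85\textwidth}}
\hline
\textbf{Algorithm 3.1} Closed-Form DC-SOS Decomposition (CF-DCSOS)\\
\hline
\textbf{Input:} Nonconstant polynomial $p=\sum_\alpha c_\alpha x^\alpha$.\\
\textbf{Output:} DC-SOS components of minimal degree.\\
\textbf{Step 1:} Set $k=\lceil\deg(p)/2\rceil$ and $\rho=2k\sum_\alpha|c_\alpha|$.\\
\textbf{Step 2:} Return $s_1=\rho q^k+p$ and $s_2=\rho q^k$, with $q^k$ unexpanded.\\
\hline
\end{tabular}
\end{center}

Once the degree is read, a polynomial with $J$ terms costs $O(J)$ arithmetic operations. For example, $p=x_1^2x_2^6-2x_1^3x_2^{100}+10$, which appears in \cite{NLP}, has $k=52$ and $\|p\|_1=13$, so $s_2=1352\,(1+x_1^2+x_2^2)^{52}$.

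Note that the algorithm can also be applied to each nonconstant term separately, using only the variables of that term. Summing the results gives a minimal degree decomposition in which two variables interact only if they do so in $p$.

\paragraph{Complexity of the certificates}
Let $b$ be the vector of the $N=\binom{n+k}{k}$ monomials of degree at most $k$. Let $y=(y_1,\dots,y_n)$ be new variables, and let $w$ be the vector of all products $y_iu$, where $u$ is a monomial in $x$ of degree at most $k-1$. In \cite[Theorem 2.12]{NLP}, a decomposition is computed to any prescribed precision by searching for components that are both SOS and SOS-convex. This is the SDP
\begin{equation}\label{eq:sdp}
p=b\T(Q_1-Q_2)b,\qquad y\T\nabla^2(b\T Q_ib)\,y=w\T R_iw,\qquad Q_i,R_i\succeq0\quad(i=1,2).
\end{equation}
The SDP for D-SOS decompositions omits the conditions involving $R_i$. Both can be solved explicitly.

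\begin{theorem}\label{thm:sdp}
Let $p$ be nonconstant with rational coefficients, and let $k=\lceil\deg(p)/2\rceil$. Then \eqref{eq:sdp} has a solution in positive definite rational matrices for which $b\T Q_ib$ is the component $s_i$ of \eqref{eq:formula}. It can be computed exactly in time polynomial in $N$ and the bit size of $p$.
\end{theorem}

\begin{proof}
Put $S=\|y\|^2q^{k-1}$. Expanding gives $q^k=b\T Db$ and $S=w\T Ew$, where $D$ and $E$ are diagonal matrices whose diagonal entries are positive multinomial coefficients. Let $m$ be a monomial of $p$.

$\rhd$ \emph{The matrices $Q_i$.} Take $Q_2=\rho D$. We have $2kq^k\pm m=(2k-1)q^k+(q^k\pm m)$. The first summand has the Gram matrix $(2k-1)D\succ0$, and \eqref{eq:square} gives the second a positive semidefinite Gram matrix in $b$. Summing as in \eqref{eq:sum} yields $Q_1\succ0$.

$\rhd$ \emph{The matrices $R_i$.} Write $f''=y\T\nabla^2f(x)\,y$, now with $y$ unrestricted. Then
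\[
(q^k)''=2kS+U,\qquad U=4k(k-1)q^{k-2}(x\T y)^2,
\]
where $U=0$ if $k=1$. For $k\ge2$, expanding $q^{k-2}$ gives $U$ a positive semidefinite Gram matrix in $w$. This yields $R_2\succ0$. Next, the product rule gives $m''=\sum_{\nu=1}^r u_\nu v_\nu$, where $r<4k^2$ and $u_\nu,v_\nu$ are entries of $w$. Hence
\[
(2kq^k\pm m)''=(4k^2-r)S+2kU+\sum_{\nu=1}^r(S\pm u_\nu v_\nu).
\]
Identity \eqref{eq:square}, with $S$ in place of $q^j$, gives each $S\pm u_\nu v_\nu$ a positive semidefinite Gram matrix in $w$. Since $(4k^2-r)E\succ0$, summing as in \eqref{eq:sum} yields $R_1\succ0$.

The four matrices have order at most $nN$, and each monomial of $p$ contributes $O(k^2)$ explicit matrices to the sums. The multinomial coefficients involved are at most $k!$. Since $n,k<N$, the time bound follows.
\end{proof}

\subsection{Comparisons of the proofs}

We compare what the proofs rest on, the size of what they construct, and their length.

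Firstly, Table~\ref{tab:compare} lists the ingredients. The cone argument needs two separate results on SOS-convexity. The parity and power-sum arguments must first re-express $p$ in another spanning family. Proposition~\ref{prop:main} has neither step. For a quadratic form with matrix $A$, the difference is that between expanding $A$ as a signed sum of rank-one matrices and writing $A=(A+\rho I)-\rho I$.

\begin{table}[ht]
\centering\small
\caption{Proofs of Theorem~\ref{thm:main}}\label{tab:compare}
\medskip
\begin{tabular}{|p{0.21\textwidth}|p{0.36\textwidth}|p{0.32\textwidth}|}
\hline
Proof & Rests on & Output for $x_1x_2\cdots x_{2k}$\\
\hline
Cone \cite{NLP} & interior point of the SOS-convex cone; Helton--Nie theorem & no formula\\
\hline
Parity \cite{NLP} & factorization into quadratics; inclusion--exclusion identity & up to $4^k$ powers of quadratics\\
\hline
Power-sum \cite{Biosca,FMYS,ZN} & powers of affine functions span $\R_{2k}[x]$ & at least $\binom{2k}{k}$ powers\\
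\hline
Proposition~\ref{prop:main} & completing a square; product rule & one power, added and subtracted\\
\hline
\end{tabular}
\end{table}

Secondly, no power-sum construction can be made small. The most direct one substitutes variables and ones into the polarization identity
\[
z_1\cdots z_{2k}=\frac{1}{4^k(2k)!}\sum_{\varepsilon\in\{\pm1\}^{2k}}\varepsilon_1\cdots\varepsilon_{2k}\,(\varepsilon_1z_1+\dots+\varepsilon_{2k}z_{2k})^{2k}.
\]
The classical count of partial derivatives shows that cancellation among exponentially many terms is unavoidable. Indeed, suppose that $x_1\cdots x_{2k}=\sum_{i=1}^r\lambda_i\ell_i^{e_i}$ with $\ell_i$ affine. The derivatives of order $k$ of the right side lie in the span of the polynomials $\ell_i^{e_i-k}$ with $e_i\ge k$. Those of the left side include $\binom{2k}{k}$ distinct monomials. So $r\ge\binom{2k}{k}$; see \cite[Theorem 3.2]{FMYS} for sharper counts. For the same monomial, \eqref{eq:formula} adds and subtracts only $2kq^k$.

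Lastly, our proof is much shorter than the cone argument with its prerequisites, and shorter than the parity construction. The spanning property behind power sums also has proofs of a few lines, by polarization or by duality, and we claim no saving in line count over those. The simplification there is that the change of spanning family disappears: the decomposition is a two-term formula in every degree, read directly from the coefficients of $p$.

\section{Conclusions and Perspectives}

We have shown that adding $2k\|p\|_1(1+\|x\|^2)^k$ turns any $p\in\R_{2k}[x]$, $k\ge1$, into a convex sum of squares. This one fact gives the existence of D-SOS and DC-SOS decompositions, their minimal degree, and their exact construction in polynomial time.

Two questions remain for future work. (1) The best constant. The factor $2k$ was chosen to keep the proof short, and we have not tried to minimize it. (2) Performance in the DC algorithm. The components \eqref{eq:formula} carry more curvature than necessary, which may shorten the steps of the algorithm. We have made no numerical tests, and it would be useful to compare \eqref{eq:formula} and its termwise version with the decompositions of \cite{NLP,ZN}.

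\end{document}
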